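# Worst-Case Margins of DoubleMinOver and DoubleMaxMinOver: Forgetting Costs a Logarithm

Claude

*Autonomous unpublished manuscript*

keywords: incremental learning, Support Vector Machine, maximum margin classification, last iterate

***Abstract*—DoubleMinOver and DoubleMaxMinOver are perceptron-like rules for training Support Vector Machines. Their margin error after $t$ steps is known to be $\mathcal O(t^{-1})$, with a constant that depends on the training set in an unspecified way. We determine the worst case of both rules up to absolute constants. Let $\kappa$ be the ratio of the data diameter to the maximum margin. In dimension $D\ge4$, the worst relative error of DoubleMinOver has order $\kappa^2\min\{D,\log t\}/t$. For DoubleMaxMinOver, which also forgets patterns, it has order $\kappa^2\log t/t$ in every dimension $D\ge13$. Both statements hold once these quantities are below one and $t$ exceeds an absolute constant. Thus only the first rule converges as $\mathcal O(t^{-1})$ uniformly over the training sets of a given dimension and ratio $\kappa$. For both rules, the fraction of steps with an error above $\lambda\kappa^2/t$ decays exponentially in $\lambda$. The upper bounds need no non-degeneracy assumption and cover kernels and 2-norm soft margins.**

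## I. Introduction

The MinOver rule of Krauth and Mézard [1] approaches the maximum margin hyperplane by repeatedly adding the worst classified pattern to the weight vector. Martinetz, Labusch, and Schneegaß [2] developed two versions for classifiers with a bias. DoubleMinOver adds one pattern from each class. DoubleMaxMinOver also removes stored patterns that lie far from the hyperplane.

The main result of [2] is that the relative margin error $\varepsilon_t$ of both rules is $\mathcal O(t^{-1})$. Its constant depends on the arrangement of the support vectors and on the time needed to find them. The estimates of [2] that involve only the radius of the data and the margin are weaker. They have order $t^{-1/2}$ for DoubleMinOver and, through a bound on the angle, order $t^{-1/4}$ for DoubleMaxMinOver.

Several later results bear on this gap. After normalization, MinOver is a Frank-Wolfe method with step size $1/(t+1)$. Harks [3] proves an $\mathcal O(t^{-1})$ bound on the distance of this method to the solution on every polytope. Its constant is unbounded even for triangles [4]. MinOver is also a subgradient method [5]. On strongly convex functions, the last iterate of that method has error $\mathcal O(\log t/t)$ by Shamir and Zhang [6], and the logarithm is needed when the dimension may grow with $t$ [7], [8]. For convex Lipschitz functions and a constant step size, Beretta et al. [9] show that the logarithm can be replaced by the dimension, and that this is sharp. None of these results covers DoubleMaxMinOver, whose step depends on the patterns currently stored.

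Faster rates are available for other algorithms. Pairwise Frank-Wolfe methods with line search converge linearly, at a rate governed by the facial geometry of the data [10]. Accelerated methods change all coefficients in every step [11]. Our subject is the exact behaviour of the two rules of [2].

In Section II we prove explicit upper bounds for both rules. For DoubleMinOver, the logarithmic bound is essentially a consequence of [6], and the bound in terms of $D$ adapts the obtuse-angle argument of [9]. The additions made here are the analysis of the forgetting step and the exponential bound on the number of bad steps. In Section III we show that the bound for DoubleMinOver is attained. In Section IV we show that DoubleMaxMinOver attains the logarithm already in dimension 13, so the conclusion of [9] fails once patterns are forgotten.

## II. DoubleMinOver and DoubleMaxMinOver

Let $\mathcal X=\mathcal X^+\cup\mathcal X^-\subset\mathbb R^D$ consist of $N$ patterns $\mathbf x_i$ with labels $y_i=\pm1$. The two classes are non-empty and strictly linearly separable. Put
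$$\mathcal Z=\{\mathbf x^+-\mathbf x^-\mid \mathbf x^+\in\mathcal X^+,\ \mathbf x^-\in\mathcal X^-\}.$$
With the best bias, a weight vector $\mathbf w$ has margin $\Delta(\mathbf w)=\min_{\mathbf z\in\mathcal Z}\mathbf w^T\mathbf z/(2\|\mathbf w\|)$. Let $\Delta^*$ be the maximum margin and $R_{\mathcal Z}$ the diameter of $\mathcal Z$, and set
$$\kappa=R_{\mathcal Z}/\Delta^*.$$
If all patterns have norm at most $R$, then $\kappa\le4R/\Delta^*$. We exclude the trivial case $R_{\mathcal Z}=0$.

Before step $t$, there are $n_i(t)$ stored copies of $\mathbf x_i$. They define
$$\mathbf w_t=\sum_i y_in_i(t)\mathbf x_i,\qquad \mathcal V_t=\{\mathbf x_i\mid n_i(t)>0\},\qquad \varepsilon_t=\frac{\Delta^*-\Delta(\mathbf w_t)}{\Delta^*}.$$
The overlap of $\mathbf x_i$ with $\mathbf w$ is $y_i\mathbf w^T\mathbf x_i$. Algorithm 1 lists both rules. Ties may be broken arbitrarily.

**Algorithm 1** DoubleMinOver ($\theta=0$) and DoubleMaxMinOver ($\theta=1$).

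```
step 0: store one copy of one pattern from each class
step t = 1, 2, ...: in each class, using the overlaps with w_t,
    find a pattern i of minimum overlap
    find a pattern j of maximum overlap among those in V_t
    n_i <- n_i + 1 + θ
    n_j <- n_j - θ
```

### A. On the convergence of both rules

*Notations:*

i) $\mathbf p$ is the point of minimum norm in $\operatorname{conv}\mathcal Z$, and $\rho=\|\mathbf p\|$. Then $\mathbf p^T\mathbf z\ge\rho^2$ on $\operatorname{conv}\mathcal Z$, and $\rho=2\Delta^*$.

ii) $\mathbf v_t=\mathbf w_t/t$. Each class holds $t$ copies, so $\mathbf v_t\in\operatorname{conv}\mathcal Z$.

iii) $\mathbf z_{\min}(t)$ and $\mathbf z_{\max}(t)$ are the elements of $\mathcal Z$ formed by the two minimizers and the two maximizers of step $t$. We write $m_t=\mathbf v_t^T\mathbf z_{\min}(t)$ and $M_t=\mathbf v_t^T\mathbf z_{\max}(t)$.

iv) The increment is $\mathbf d_t=\mathbf w_{t+1}-\mathbf w_t=(1+\theta)\mathbf z_{\min}(t)-\theta\mathbf z_{\max}(t)$. It satisfies $\|\mathbf d_t-\mathbf v_t\|\le G:=(1+\theta)R_{\mathcal Z}$.

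v) $\ell_t(\mathbf v)=\frac12\|\mathbf v\|^2-\mathbf v^T\mathbf d_t+\frac12\rho^2$, and $F_t=\ell_t(\mathbf v_t)$.

We shall bound the quantity
$$E_t=\varepsilon_t+\theta\,\frac{M_t-m_t}{\rho\|\mathbf v_t\|}\ \ge\ \varepsilon_t .$$
For DoubleMaxMinOver, its second term measures how far any stored pattern lies beyond the current margin.

*Lemma 1:* For $t\ge1$ we have $\rho^2E_t\le F_t$. Moreover, for every $\mathbf v$,
$$(t+1)\|\mathbf v_{t+1}-\mathbf v\|^2-t\|\mathbf v_t-\mathbf v\|^2\le2\ell_t(\mathbf v)-2F_t+\frac{G^2}{t+1}.\tag{1}$$

*Proof:* Since $m_t=2\Delta(\mathbf w_t)\|\mathbf v_t\|$ and $\|\mathbf v_t\|\ge\rho$,
$$F_t\ge\rho\|\mathbf v_t\|-m_t+\theta(M_t-m_t)=\rho\|\mathbf v_t\|E_t\ge\rho^2E_t.$$
Because $(t+1)\mathbf v_{t+1}=t\mathbf v_t+\mathbf d_t$, the left side of (1) equals
$$\|\mathbf d_t-\mathbf v\|^2-\|\mathbf d_t-\mathbf v_t\|^2+\frac{\|\mathbf d_t-\mathbf v_t\|^2}{t+1}.$$
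The first two terms together equal $2\ell_t(\mathbf v)-2F_t$. ■

*Lemma 2:* For $2\le s\le t$,
$$\|\mathbf v_s-\mathbf p\|^2\le\frac{G^2}{s},\qquad \sum_{\tau=s}^tF_\tau\le\frac{G^2}2+\sum_{\tau=s}^t\frac{G^2}{2(\tau+1)}.$$

*Proof:* Put $\Phi_\tau=\frac12\|\mathbf v_\tau-\mathbf p\|^2$ if $\theta=0$, and $\Phi_\tau=\frac12(\|\mathbf v_\tau\|^2-\rho^2)$ if $\theta=1$. In both cases $\Phi_\tau\ge\frac12\|\mathbf v_\tau-\mathbf p\|^2$, by i).

We also have $F_\tau\ge\Phi_\tau$. For $\theta=0$ this follows from $m_\tau\le\mathbf v_\tau^T\mathbf p$. For $\theta=1$ it follows from $2m_\tau\le\|\mathbf v_\tau\|^2+\rho^2$ and $M_\tau\ge\|\mathbf v_\tau\|^2$. The latter holds because $\mathbf v_\tau$ is an average of differences of stored patterns.

If $\theta=0$, apply (1) with $\mathbf v=\mathbf p$, noting that $\ell_\tau(\mathbf p)\le0$. If $\theta=1$, apply it with $\mathbf v=0$. Either way,
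$$(\tau+1)\Phi_{\tau+1}-\tau\Phi_\tau\le-F_\tau+\frac{G^2}{2(\tau+1)}.\tag{2}$$
Hence $\tau(\tau+1)\Phi_{\tau+1}\le(\tau-1)\tau\Phi_\tau+G^2/2$. Summing from $\tau=1$ gives $s\Phi_s\le G^2/2$ for $s\ge2$, which proves the first claim. Summing (2) from $s$ to $t$ then proves the second. ■

Following [6], we next compare with an earlier iterate. A single forgetting step need not satisfy the subgradient inequality used there. The net change over a range of steps does satisfy it, provided the patterns that lose copies were stored at the time of comparison.

*Lemma 3:* Let $1\le r\le s\le t$. If $\theta=0$ or $\mathcal V_s\subseteq\mathcal V_r$, then
$$(t+1)\|\mathbf v_{t+1}-\mathbf v_r\|^2-s\|\mathbf v_s-\mathbf v_r\|^2\le\sum_{\tau=s}^t\Big(2F_r-2F_\tau+\frac{G^2}{\tau+1}\Big).$$

*Proof:* Put $k=t+1-s$ and consider the changes $n_i(t+1)-n_i(s)$ in one class. The negative changes sum to $-k'$ with $k'\le\theta k$, and the positive changes sum to $k+k'$. A negative change requires $\mathbf x_i\in\mathcal V_s\subseteq\mathcal V_r$.

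Let $m$ be the smallest overlap with $\mathbf v_r$ in this class, and $M\ge m$ the largest among its patterns in $\mathcal V_r$. The contribution of the class to $\mathbf v_r^T(\mathbf w_{t+1}-\mathbf w_s)$ is at least
$$(k+k')m-k'M\ge k\big((1+\theta)m-\theta M\big).$$
Adding both classes gives $\mathbf v_r^T\sum_{\tau=s}^t\mathbf d_\tau\ge k\,\mathbf v_r^T\mathbf d_r$. Equivalently, $\sum_{\tau=s}^t\ell_\tau(\mathbf v_r)\le kF_r$. Now sum (1) with $\mathbf v=\mathbf v_r$. ■

For DoubleMinOver let $K_t=1$. For DoubleMaxMinOver let $K_t\le2^N$ be the number of different sets $\mathcal V_\tau$ with $t/4\le\tau\le t$.

***Theorem 1:*** Let $t\ge8$. On every training set, every run of Algorithm 1 satisfies
$$\varepsilon_t\le E_t\le\frac{(1+\theta)^2\kappa^2}{t}\,\min\{\,2+\ln t,\ 2K_t(D+1)+1\,\}.\tag{3}$$
Furthermore, for every $\lambda\ge0$, fewer than $te^{-\lambda}$ of the steps $\tau\in[t/2,t]$ have
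$$E_\tau>\frac{(1+\theta)^2\kappa^2(2+\lambda)}{t}.\tag{4}$$

*Proof:* Put $\eta=2G^2/t$. Then $G^2/(\tau+1)\le2\eta$ for $\tau\ge t/4$, and $2\eta/\rho^2=(1+\theta)^2\kappa^2/t$. There are at least $t/4$ integers from $\lceil t/4\rceil$ to $\lceil t/2\rceil$. By Lemma 2, one of them, say $r_*$, has $F_{r_*}\le2\eta$.

We first prove the statement about (4). For $x\ge2\eta$, let
$$S(x)=\sum_{\tau=r_*}^t\max\{F_\tau-x,0\},$$
and let $C(x)$ be the number of positive terms in this sum. Take a maximal block $r+1,\dots,r+k$ of such terms. It is preceded by an index $r\ge r_*$ with $F_r\le x$. Lemma 3 with $s=r$ gives
$$\sum_{\tau=r+1}^{r+k}(F_\tau-x)\le(k+1)\eta\le2k\eta.$$
Therefore $S(x)\le2\eta C(x)$. The function $S$ is continuous and piecewise linear, with $S'=-C$ between its breakpoints. It follows that
$$S\big(2\eta(1+\lambda)\big)\le S(2\eta)e^{-\lambda}\le2\eta te^{-\lambda}.$$
By Lemma 1, every step satisfying (4) contributes more than $2\eta$ to the left side. So there are fewer than $te^{-\lambda}$ such steps. For $\lambda=\ln t$ there are none, which is the first bound in (3).

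For the second bound we use the last-visit argument of [9]. Put $J=K_t(D+1)$ and suppose that $F_t>(4J+2)\eta$. For $k=0,\dots,J$, let $r_k$ be the last index in $[r_*,t]$ with $F_{r_k}\le(4k+2)\eta$. Then $r_0\le\dots\le r_J<t$ and $F_{r_0}\le\dots\le F_{r_J}$.

Select $D+2$ values of $k$. If $\theta=1$, select them with the same set $\mathcal V_{r_k}$, which the pigeonhole principle allows. For selected $j<k$, add the inequalities of Lemma 3 for $(r,s)=(r_j,r_k)$ and $(r,s)=(r_k,r_k)$. Using $r_k\le t+1$ and the law of cosines, we obtain
$$(t+1)(\mathbf v_{r_j}-\mathbf v_{t+1})^T(\mathbf v_{r_k}-\mathbf v_{t+1})\le\sum_{\tau=r_k}^t\big(F_{r_j}+F_{r_k}-2F_\tau+2\eta\big).$$
The first term of the sum is at most $2\eta$. Every further term is smaller than $-2\eta$, and there is at least one. We have thus found $D+2$ vectors with pairwise negative inner products. As is well known, $\mathbb R^D$ contains at most $D+1$ such vectors. Hence $F_t\le(4J+2)\eta$, and Lemma 1 completes the proof. ■

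### B. Kernels and soft margins

Theorem 1 applies in any feature space, since the patterns span at most $N$ dimensions. The logarithmic bound and (4) do not involve the dimension at all. SoftDoubleMaxMinOver is DoubleMaxMinOver with a constant added to the diagonal of the kernel matrix [2]. It is therefore covered, with the margin and $\kappa$ measured in the modified feature space.

For large $t$, the dimension can be replaced by the number of support vectors. Let $\mathcal X_S$ be the set of patterns at distance exactly $\Delta^*$ from the optimal hyperplane. Choose $\sigma>0$ such that all other patterns have distance at least $\Delta^*+\sigma$, and put $t_0=\lceil(GR_{\mathcal Z}/(\rho\sigma))^2\rceil+2$.

*Corollary 1:* For $t\ge8t_0$, inequality (3) holds with $|\mathcal X_S|$ in place of $D+1$.

*Proof:* For $\tau\ge t_0$, Lemma 2 gives $\|\mathbf v_\tau-\mathbf p\|R_{\mathcal Z}<\rho\sigma$. Within each class, the patterns of $\mathcal X_S$ then have strictly smaller overlap than all others, so only they are added. If $\theta=1$, the other patterns are removed first, and they are gone by step $2t_0$.

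The differences $\mathbf x^+-\mathbf x^-$ of patterns in $\mathcal X_S$ have an affine hull of dimension at most $|\mathcal X_S|-2$. For $\tau\ge2t_0$, the vector $\mathbf v_\tau$ lies in the affine hull of these differences and $\mathbf v_{t_0}$. The last part of the proof of Theorem 1 thus takes place in dimension at most $|\mathcal X_S|-1$. ■

## III. The Worst Case of DoubleMinOver

Both lower bounds use training sets of the form
$$\mathcal X^+=\{(\Delta,\mathbf s)\mid\mathbf s\in\mathcal A\},\qquad\mathcal X^-=\{-(\Delta,\mathbf s)\mid\mathbf s\in\mathcal B\},$$
where $\Delta>0$ and $\mathcal A,\mathcal B\subset\mathbb R^{D-1}$. We identify patterns with their vectors $\mathbf s$. Then $\mathbf w_t=(2\Delta t,\mathbf u_t)$, where $\mathbf u_t$ is the sum of all stored vectors. Selections depend only on the *scores* $\mathbf u_t^T\mathbf s$.

Let $-h_t$ be the sum of the smallest score in $\mathcal A$ and the smallest score in $\mathcal B$. We have $2\Delta(\mathbf w_t)=(4\Delta^2t-h_t)/\|\mathbf w_t\|$, as well as $\|\mathbf w_t\|\ge2\Delta t$ and $\Delta^*\ge\Delta$. Hence
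$$\varepsilon_t\ge\min\{1,\ h_t/(4\Delta^2t)\}.\tag{5}$$
Our sets will satisfy $R_{\mathcal Z}\le16$, so the choice $\Delta=17/\kappa_0$ ensures $\kappa<\kappa_0$. We first construct runs in which we break ties as we wish. Section IV-D shows how to force these choices.

***Theorem 2:*** There is an absolute constant $c>0$ with the following property. For all $\kappa_0>0$, $D\ge4$ and $t\ge4$, there are a training set in $\mathbb R^D$ with $\kappa\le\kappa_0$ and a choice in step 0 after which every run of DoubleMinOver has
$$\varepsilon_t\ge c\,\min\Big\{1,\ \frac{\kappa_0^2\min\{D,\ln t\}}t\Big\}.$$

*Proof:* As in [9], we use stages of geometrically decreasing length, each with two fresh directions. Let $L=\min\{\lfloor D/2\rfloor-1,\lfloor\log_4t\rfloor\}$. Take orthonormal vectors $\mathbf c,\mathbf f_1,\mathbf g_1,\dots,\mathbf f_L,\mathbf g_L$. Put $P_k=4^{L-k}$ and $\gamma_k=1/(4\sqrt{P_k})$, and define
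$$\mathcal A=\{0,\mathbf c\}\cup\{\mathbf f_k,\ -\mathbf f_k+4\gamma_k\mathbf g_k\mid1\le k\le L\},$$
$$\mathcal B=\{\mathbf r_0,\dots,\mathbf r_L\},\qquad\mathbf r_k=-\sum_{j\le k}\gamma_j\mathbf g_j.$$
Write $\mathbf g_k^T\mathbf u=\gamma_k\nu_k$. In $\mathcal B$ we always choose $\mathbf r_k$, where $k$ is the largest index with $\nu_k>0$, or $k=0$ if there is none. This is a minimizer as long as $\nu_1,\dots,\nu_k$ are positive and the other $\nu_j$ vanish.

In $\mathcal A$ we choose $\mathbf c$ in step 0, and then $0$ for as long as we like. Stages $k=1,\dots,L$ follow. Stage $k$ consists of $P_k$ pairs of steps, in which we choose first $\mathbf f_k$ and then $-\mathbf f_k+4\gamma_k\mathbf g_k$.

The first pair raises $\nu_k$ to 4. Each further pair lowers it by 1 and then raises it by 3. The stage therefore ends with $\nu_k=2P_k+2\le4P_k$. The later stages lower $\nu_k$ by one per step and last at most $2P_k/3$ steps, so $\nu_k$ stays above $P_k$. This justifies the choices in $\mathcal B$.

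In the first step of a pair, all scores in $\mathcal A$ are non-negative and $\mathbf f_k$ has score zero. In the second step, the chosen vector has score $-1+4\gamma_k^2\nu_k\le0$ and all others have non-negative scores. This justifies the choices in $\mathcal A$.

The stages take at most $4^L-1\le t-1$ steps, so we can let them end at time $t$. Then $h_t=\sum_k\gamma_k^2\nu_k\ge L/16$. The theorem follows from (5) and Lemma 6 below. ■

*Remark 1:* After stage $L$ we have $\nu_1>\dots>\nu_L$. If we continue to choose $0\in\mathcal A$, all $\nu_k$ count down to zero, and the stages can be repeated with period $4^L+2$. With this tie-breaking, one fixed set of $3L+3$ patterns in $\mathbb R^{2L+2}$ has $t\varepsilon_t\ge c\kappa^2L$ once in every period, for all large $t$. So even asymptotically, the factors $D$ and $|\mathcal X_S|$ and the exponential decay in $\lambda$ have the right order.

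## IV. The Worst Case of DoubleMaxMinOver

***Theorem 3:*** There is an absolute constant $c>0$ with the following property. For all $\kappa_0>0$ and $t\ge2^{18}$, there are a training set in $\mathbb R^{13}$ with $\kappa\le\kappa_0$ and a choice in step 0 after which every run of DoubleMaxMinOver has
$$\varepsilon_t\ge c\,\min\Big\{1,\ \frac{\kappa_0^2\ln t}t\Big\}.$$

We again let each stage raise $h_t$ by a constant, but now all stages must share the same directions. The projection of $\mathbf u$ onto a fixed plane will approach the apex of a wedge, four times faster in each stage than in the one before. Forgetting supplies this motion. Whenever the projection touches a side of the wedge, the algorithm exchanges stored short normal vectors for longer ones. Removing these drives the next stage.

### A. The training set

Let $L=\lfloor(\log_2t)/18\rfloor$. For $1\le k\le L+1$ put
$$P_k=16^{L-k},\qquad\alpha_k=4^{k-L}/32,\qquad\omega_k=\alpha_k/25,\qquad\xi_k=36P_k\alpha_k.$$
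Thus $P_k\alpha_k^2=2^{-10}$ and $\xi_{k+1}=\xi_k/4$. Also put
$$\omega_0=0,\qquad Q=2000LP_1^2,\qquad\zeta=1/(4\sqrt Q),\qquad U=2Q\zeta=\sqrt Q/2.$$

Split $\mathbb R^{12}$ into a plane and its orthogonal complement. In the plane take unit vectors $\mathbf a,\mathbf b$ with $\mathbf a^T\mathbf b=-1/2$. Their sum $\mathbf f=\mathbf a+\mathbf b$ is also a unit vector. In the complement take an orthonormal basis $\mathbf c,\mathbf g,\mathbf e_0,\dots,\mathbf e_7$. For the current $\mathbf u$, let $\mathbf q$ be its projection onto the plane, and write
$$A=\mathbf a^T\mathbf u,\qquad B=\mathbf b^T\mathbf u,\qquad\xi=\mathbf f^T\mathbf u=A+B,\qquad\chi=\mathbf e_0^T\mathbf u.$$

The set $\mathcal A$ consists of the four vectors $\pm\mathbf e_0$, $-\mathbf c/4$, $\mathbf e_0/2+\mathbf c/4$ and of the *workers*. A worker of type $j$ is $\mathbf e_j$ plus a *load* from the following table. In types 1 to 4 the index $k$ ranges over $1,\dots,L+1$.

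| Type | Load |
|---|---|
| 1 | $\alpha_k\mathbf a$, $k$ odd |
| 2 | $\alpha_k\mathbf a$, $k$ even |
| 3 | $\alpha_k\mathbf b$, $k$ odd |
| 4 | $\alpha_k\mathbf b$, $k$ even |
| 5 | $\omega_1\mathbf f/2$ |
| 6 | $-\alpha_1\mathbf f+\zeta\mathbf g$ |

For each type $j$ there are two *operations* $o$. Each has a signal $\boldsymbol\sigma_o$ and a reply $\boldsymbol\sigma'_o$:
$$\begin{aligned}
\text{insert }j:&\quad\boldsymbol\sigma_o=4(\mathbf e_7-\mathbf e_j),&\boldsymbol\sigma_o'&=-2\mathbf e_7+\mathbf e_j,\\
\text{delete }j:&\quad\boldsymbol\sigma_o=4(\mathbf e_7+\mathbf e_j),&\boldsymbol\sigma_o'&=-2\mathbf e_7-\tfrac32\mathbf e_j.
\end{aligned}$$
Let $\Sigma$ consist of these 24 vectors and $0$. Define the *ramps* by $\mathbf r_0=0$ and
$$\mathbf r_k=\mathbf r_{k-1}+\frac{\omega_k-\omega_{k-1}}2\Big(\mathbf f-\frac{\xi_k+\omega_k}U\,\mathbf g\Big),\qquad1\le k\le L.\tag{6}$$
The projection of $2\mathbf r_k$ onto the plane is $\omega_k\mathbf f$. Finally, let
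$$\mathcal B=\{\mathbf r_k+\boldsymbol\sigma\mid0\le k\le L,\ \boldsymbol\sigma\in\Sigma\}.$$
Norms are at most 2 in $\mathcal A$ and at most 6 in $\mathcal B$, so $R_{\mathcal Z}\le16$.

### B. Carrying out an operation

Call a step *neutral* if it starts from a vector $\mathbf u$ orthogonal to $\mathbf e_1,\dots,\mathbf e_7$. For a given $k\in\{0,\dots,L\}$ we use the following conditions.

* (C1) $\mathbf c^T\mathbf u=1/4$ and $|\chi|\in\{\frac12,\frac32,\frac52\}$.
* (C2) All loads have score above $-1/2$. Loads of type 5 or 6, or of index at most $\max\{k,1\}+1$, have score below $1/2$. No worker of larger index is stored.
* (C3) The ramp $\mathbf r_k$ has the smallest score of all ramps, and $\mathbf r_1,\dots,\mathbf r_k$ have negative scores. No stored pattern contains a later ramp.
* (C4) The patterns $\pm\mathbf e_0\in\mathcal A$ and $0\in\mathcal B$ are stored.

*Lemma 4:* Assume that (C1)–(C4) hold at the steps concerned.

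i) In a neutral step, no worker is added or removed. In $\mathcal B$ we may remove $0$ and add $\mathbf r_k+\boldsymbol\sigma$ for any $\boldsymbol\sigma\in\Sigma$.

ii) Suppose we chose $\boldsymbol\sigma=\boldsymbol\sigma_o$, and the pattern $\mathbf r_0+\boldsymbol\sigma_o$ is stored afterwards. Then the next step can be taken so that it *executes* $o$. For "insert $j$", it adds two copies of any worker of type $j$ with smallest score. For "delete $j$", it removes one stored worker of type $j$ with largest score, where we assume that one is stored. No other worker is affected, and the following step is neutral.

Each of these steps preserves (C1). Apart from the loads inserted or deleted, it changes the part of $\mathbf u$ in $\operatorname{span}\{\mathbf a,\mathbf b,\mathbf g\}$ by $2\mathbf r_k$.

*Proof:* In a neutral step, $\pm\mathbf e_0$ have scores $\pm\chi$. By (C1) and (C2), all other scores in $\mathcal A$ exceed $-|\chi|$, and those of all other stored patterns are below $|\chi|$. So only $\pm\mathbf e_0$ are selected. All vectors of $\Sigma$ have score zero, and (C3) gives the claim for $\mathcal B$.

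In case ii), the part of $\mathbf u$ along $\mathbf e_1,\dots,\mathbf e_7$ is $2\boldsymbol\sigma_o$. This shifts the scores of the workers of type $j$ by $-8$ for an insertion and by $+8$ for a deletion. It shifts no other score in $\mathcal A$. Since $|\chi|\le5/2$, type $j$ supplies the minimizer or the maximizer, respectively. The other selected pattern is again one of $\pm\mathbf e_0$.

Within $\Sigma$, the signal $\boldsymbol\sigma_o$ has score 64 and all others have score at most 32. The reply $\boldsymbol\sigma'_o$ has score at most $-24$ and all others have score at least $-16$. By (C3), we may add $\mathbf r_k+\boldsymbol\sigma_o'$, and we must remove $\mathbf r_0+\boldsymbol\sigma_o$. The part of $\mathbf u$ along $\mathbf e_1,\dots,\mathbf e_7$ becomes $\boldsymbol\sigma_o+2\boldsymbol\sigma'_o+2\mathbf e_j=0$ for an insertion, and $\boldsymbol\sigma_o+2\boldsymbol\sigma'_o-\mathbf e_j=0$ for a deletion.

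In every case $\chi$ moves by 1, 2 or 3 against its sign, and $\mathbf c^T\mathbf u$ does not change. This preserves (C1). ■

An operation thus takes two steps. A neutral step with $\boldsymbol\sigma=0$ is called *idle*.

### C. The schedule

The run consists of a waiting phase, a preparation, and $L$ stages. Let $T_1$ be the total length of the preparation and the stages.

*Waiting.* This phase has $T_0=t-T_1$ steps. In $\mathcal B$, where all scores vanish, we always choose $0$. In $\mathcal A$, step 0 stores $-\mathbf c/4$. Step 1 replaces it by two copies of $\mathbf e_0/2+\mathbf c/4$. Step 2 removes one of these and adds two copies of $-\mathbf e_0$. Now $\mathbf u_3=-\frac32\mathbf e_0+\mathbf c/4$, so (C1) holds. From here on $\chi$ alternates between $\mp3/2$, and every two steps increase the stocks of $\mathbf e_0$ and $-\mathbf e_0$ by one each.

*Preparation.* We use Lemma 4 with $k=0$. First we perform "insert 5" exactly $900P_1+49$ times. This gives $\mathbf q=(\xi_1-\omega_1+2\alpha_1)\mathbf f$. Next we repeat the following loop $Q-1$ times:

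* for $j=1,\dots,4$: insert $j$, delete $j$, delete $j$;
* insert 1, insert 3, insert 6.

Insertions of types 1 to 4 use the smallest index of the type. The loop leaves $\mathbf q$ unchanged. We end with one more "insert 6". At this point $\mathbf q=(\xi_1-\omega_1)\mathbf f$ and $\mathbf g^T\mathbf u=U$.

*Stage $k$*, for $k=1,\dots,L$. We use Lemma 4 with this $k$, starting from $\mathbf q=(\xi_k-\omega_k)\mathbf f$. The stage is divided into rounds of 25 steps, numbered $0,\dots,24$. Eleven operations are executed in steps $1,3,\dots,21$, and steps 22 to 24 are idle. We name operations by their loads. A *$\mathbf b$-round* consists of

1. one deletion of $\alpha_k\mathbf b$ (a *descent*) or one insertion of $\alpha_{k+1}\mathbf b$ (an *exchange*),
2. one deletion of $\alpha_k\mathbf a$,
3. nine deletions of $\alpha_k\mathbf b$.

An $\mathbf a$-round is obtained by interchanging $\mathbf a$ and $\mathbf b$.

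At step 1 of a round, write $\mathbf q=\alpha_k(\mu\mathbf a+\nu\mathbf b)$. Over 25 steps the ramps contribute $\alpha_k(\mathbf a+\mathbf b)$. An insertion of $\alpha_{k+1}\mathbf b$ contributes $8\alpha_k\mathbf b$. Hence a $\mathbf b$-descent lowers $\nu$ by 9, an $\mathbf a$-descent lowers $\mu$ by 9, and an exchange changes neither. With $P=P_k$, the stage starts at $(\mu,\nu)=(36P,36P)$ and proceeds as follows.

| Rounds | $(\mu,\nu)$ afterwards |
|---|---|
| $2P$ $\mathbf b$-descents | $(36P,18P)$ |
| $2P$ $\mathbf b$-exchanges | $(36P,18P)$ |
| $3P$ $\mathbf a$-descents | $(9P,18P)$ |
| $2P$ $\mathbf a$-exchanges | $(9P,18P)$ |
| $P$ $\mathbf b$-descents | $(9P,9P)$ |

In the last round we omit the three idle steps. The stage then ends at
$$\mathbf q=(9P\alpha_k-4\omega_k)\mathbf f=(\xi_{k+1}-\omega_{k+1})\mathbf f,$$
which is where the next stage begins.

All stages together have fewer than $250\sum_{k\le L}P_k<267P_1$ steps. Consequently
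$$T_1\le2(900P_1+49)+30Q+267P_1\le32Q.$$
Since $128Q=1000L\,2^{8L}\le2^{18L}\le t$, we have $T_0\ge3T_1$.

*Lemma 5:* This schedule is a run of DoubleMaxMinOver, and it ends with $h_t\ge2^{-12}L$.

*Proof:* We check along the schedule that the conditions of Lemma 4 hold and that the intended workers can be selected.

*Stocks.* The waiting phase leaves at least $T_1$ copies of each of $\mathbf e_0$, $-\mathbf e_0$ and $0$, which gives (C4). Every operation $o$ of the preparation adds two copies of $\mathbf r_0+\boldsymbol\sigma_o$ and removes one. For types 1 to 4, at least $Q-1\ge267P_1$ copies are therefore left for the stages.

Stage $k$ deletes $53P_k$ workers with load $\alpha_k\mathbf a$, and as many with load $\alpha_k\mathbf b$. For $k=1$, the preparation has supplied $2(Q-1)$ of each. For $k>1$, the previous stage has supplied $4P_{k-1}=64P_k$ of each.

*Choice of workers.* During the loops of the preparation, $14\alpha_1\le A,B\le37P_1\alpha_1$. So the smallest index of each type has the smallest score. It is also the only stored index of its type.

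Now consider a $\mathbf b$-round of stage $k$, and write $\alpha=\alpha_k$. The $\mathbf a$-rounds satisfy the same estimates with $A$ and $B$ interchanged. At step 1 we have $A=\alpha(\mu-\nu/2)$ and $B=\alpha(\nu-\mu/2)$. In a descent, $A\ge0$ and $B\ge9\alpha$. In an exchange, $A\ge13\alpha$ and $B=0$. In the latter case all workers of the required type tie, so we may insert the one of index $k+1$.

The ramps only increase $A$ and $B$. After the first operation we therefore have $A\ge\alpha/2$ and $B\ge8\alpha$. After the second we have $A\ge-\alpha/2$ and $B\ge17\alpha/2$. Thus $A>0$ at the deletion of $\alpha\mathbf a$, and $B>0$ at every deletion of $\alpha\mathbf b$. Each deletion consequently takes the largest stored index of its type, which is $k$. We also see that $A,B\ge-\alpha/2$ throughout the stage.

*Range of $\xi$.* We claim that every step of stage $k$ starts with
$$\xi_{k+1}+\omega_{k+1}\le\xi\le\xi_k.\tag{7}$$
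Each step adds $\omega_k$ to $\xi$. In addition, a deletion subtracts $12.5\,\omega_k$ and an insertion adds $4\alpha$. Let $\xi'$ and $\xi''$ be the values of $\alpha(\mu+\nu)/2$ before and after a round.

In a descent, $\xi\le\xi'\le\xi_k$. In an exchange, $\xi\le\xi'+5\alpha$ and $\xi'\le\xi_k-9\alpha$. This proves the upper bound.

Counting backwards from the end of a round gives $\xi\ge\xi''-4\omega_k$ in all its steps, and $\xi\ge\xi''+6.5\,\omega_k$ in steps 0 to 21 of a descent. The last round is a descent consisting of these steps only, and it has $\xi''=\xi_{k+1}$. All other rounds have $\xi''\ge\xi_{k+1}+4.5\alpha$. Since $\omega_{k+1}=4\omega_k$, this proves (7).

*Condition (C3).* For $j\le L$ we have $\omega_j(\xi_j+\omega_j)\le2^{-9}$. By (6), a step of a stage lowers $\mathbf g^T\mathbf u$ by at most $2^{-9}L/U$. During the stages and at their end, we thus have for all $j\le L$
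$$1\ge\frac{\mathbf g^T\mathbf u}U\ge1-\frac{267P_1L}{2^9U^2}>1-\frac1{901P_1}\ge\frac{\xi_j}{\xi_j+\omega_j}.\tag{8}$$
The score of $\mathbf r_j-\mathbf r_{j-1}$ has the sign of
$$\xi-(\xi_j+\omega_j)\,\mathbf g^T\mathbf u/U.\tag{9}$$
The numbers $\xi_j+\omega_j$ decrease with $j$. By (7) and (8), in stage $k$ the expression (9) is negative for $j\le k$ and non-negative for $j>k$.

In the preparation, either $\mathbf g^T\mathbf u=0$ and $\xi\ge0$, or $\mathbf g^T\mathbf u\le U$ and $\xi\ge\xi_1+\omega_1$. So (9) is non-negative there for all $j$. This proves (C3).

*Condition (C2).* By (7), $-\alpha_k/2\le A,B\le37P_k\alpha_k$ in stage $k$. The same bounds with $k=1$ hold in the preparation. Loads of types 1 to 4 therefore have score at least $-\alpha_{L+1}\alpha_k/2>-1/2$. Those of index at most $k+1$ have score at most $148\cdot2^{-10}<1/2$. For types 5 and 6, use $0\le\alpha_1\xi\le74\cdot2^{-10}$ and $0\le\zeta\,\mathbf g^T\mathbf u\le1/8$.

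*The final score.* At time $t$ we have $\xi\le\xi_{L+1}\le\xi_j/4$ for all $j\le L$. By (6) and (8),
$$\mathbf u_t^T(\mathbf r_j-\mathbf r_{j-1})\le-\frac38\,\omega_j\cdot\frac34\,\xi_j=-\frac{81}{200}\,2^{-10}\le-2^{-12}.$$
Hence $\mathbf r_L\in\mathcal B$ has score at most $-2^{-12}L$. The smallest score in $\mathcal A$ is negative, because $\pm\mathbf e_0\in\mathcal A$. ■

### D. Forcing the choices

*Lemma 6:* Consider the run of Section III or of Section IV-C, up to time $t$. One can add patterns to the training set, in the same dimension, with the following effect. The value of $\kappa$ is arbitrarily close to the original one, and so is $\varepsilon_t$ for every run that makes the prescribed choice in step 0.

*Proof:* Let $\boldsymbol\varphi_\tau$ be the projection of the scheduled $\mathbf w_\tau$ onto the plane $\Pi$ spanned by the first coordinate axis and $\mathbf c$. Its coordinates are $(2\Delta\tau,\mathbf c^T\mathbf u_\tau)$. For $\tau=1,2,\dots$, the second coordinate is always 1 in the first construction. In the second it is $-\frac14,\frac12,\frac14,\frac14,\dots$. In both cases the $\boldsymbol\varphi_\tau$ have pairwise different directions. Moreover, after step 0, no pattern with a component along $\mathbf c$ is involved in a tie for a selection.

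For each class and each $1\le s<t$, add a *twin* of the pattern $\mathbf x_i$ that the schedule adds in step $s$. The twin is obtained by shifting $y_i\mathbf x_i$ by $-\delta\boldsymbol\varphi_s/\|\boldsymbol\varphi_s\|$, where $\delta>0$ is small. We show by induction that step $\tau$ adds the twins created for $s=\tau$, and removes the scheduled patterns or twins of them.

If this holds before step $\tau$, the weight vector differs from the scheduled one by a vector in $\Pi$ of length $\mathcal O(\delta)$. For small $\delta$, only patterns that were optimal in the schedule, and their twins, can then be selected. Original patterns that tied for a selection still tie, since they have the same projection onto $\Pi$. The overlap of a twin from step $s$ differs from that of its original by
$$-\delta\|\boldsymbol\varphi_\tau\|\cos\angle(\boldsymbol\varphi_s,\boldsymbol\varphi_\tau)+\mathcal O(\delta^2).$$
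So the twin with $s=\tau$ is the unique minimizer.

Among removals, the schedule has ties only in the neutral steps of $\mathcal B$ after the waiting phase. There $0$ is to be removed. For $2\le s<\tau$, the angle between $\boldsymbol\varphi_s$ and $\boldsymbol\varphi_\tau$ decreases strictly with $s$. Since $T_0\ge3T_1$, some copy added in steps $2,\dots,T_0-1$ is still stored. It has larger overlap than every competing copy added after the waiting phase. The removed copy therefore stems from the waiting phase, so it is $0$ or a twin of $0$.

This completes the induction. As $\delta\to0$, the twins converge to their originals. Hence $\mathbf w_t$, its margin, $\Delta^*$ and $R_{\mathcal Z}$ converge to their original values. ■

Theorem 3 now follows from (5) and Lemmas 5 and 6. In particular, Theorems 2 and 3 apply to the implementation that breaks ties by the smallest index, if the patterns of step 0 are listed first.

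## V. Conclusions

We have replaced the training-set-dependent $\mathcal O(t^{-1})$ estimates of [2] by explicit bounds and matching examples. DoubleMinOver satisfies
$$\varepsilon_t\le\kappa^2\min\{2+\ln t,\ 2D+3\}/t,$$
and DoubleMaxMinOver satisfies
$$\varepsilon_t\le4\kappa^2(2+\ln t)/t.$$
The first bound has the right order for all $D\ge4$ and the second for all $D\ge13$. Large errors are rare for both rules. Taking $\lambda=1$ in (4) shows that the best iterate of the second half of a run has error at most $3(1+\theta)^2\kappa^2/t$, in any dimension.

Two questions about DoubleMaxMinOver remain open. One is the smallest dimension in which the logarithm occurs. The other is how the worst value of $t\varepsilon_t/\kappa^2$ grows with the number $N$ of patterns. Before twins are added, our example has $\mathcal O(L)$ patterns, so the growth is at least linear when ties may be broken arbitrarily. Theorem 1 bounds it by $\mathcal O(2^ND)$.
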